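# A Sharp Dimension-Free Threshold for a Smooth Exact Penalty Function with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty model PenC of Xiao, Liu and Yuan replaces orthogonality constraints by a smooth penalty over a convex set. Its second-order stationary points are known to be feasible once the penalty parameter exceeds a bound that grows at least linearly with the number of columns. We determine the best possible dimension-free bound. Let $M$, $L$ and $\rho$ bound the gradient norm, the largest Hessian eigenvalue and the Lipschitz modulus of the Hessian of the objective. The threshold is
$$\beta_*=\max\Big\{\tfrac12(3M+L),\ \tfrac14\big(5L+\sqrt{9L^2+12\rho M}\big)\Big\}.$$
Above it, PenC and the original problem have the same second-order stationary points, local minimizers and global minimizers. Below it, there can be an infeasible local minimizer at which the three bounds hold. The threshold is sufficient on Frobenius balls of radius at least $\sqrt p+1/4$, on the whole space and on the convex hull of the Stiefel manifold. With a two-sided Hessian bound, $4\beta_*$ suffices on smaller balls and on the convex hull of the oblique manifold.

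**Keywords** orthogonality constraint, Stiefel manifold, exact penalty function, second-order stationary point

**Mathematics Subject Classification (2020)** 65K05, 90C26, 90C30

## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathbb R^{n\times p}}\ f(X)\quad\text{s.t.}\quad X^\top X=I_p,\tag{1.1}$$
where $n\ge p\ge1$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$.

**Assumption 1 (blanket assumption)** *The function $f:\mathbb R^{n\times p}\to\mathbb R$ has a locally Lipschitz continuous Hessian.*

**Example 1 (Quadratic objectives)** Eigenspace computation, Procrustes problems and subproblems in feature selection lead to
$$f(X)=\tfrac12\operatorname{tr}(X^\top AX)+\operatorname{tr}(B^\top X),\qquad A=A^\top.\tag{1.2}$$

To solve (1.1) without orthonormalization, Xiao, Liu and Yuan [9] introduced the model PenC,
$$\min_{X\in\mathcal M}\ h(X):=f(X)-\frac12\big\langle\Lambda(X),X^\top X-I_p\big\rangle+\frac\beta4\|X^\top X-I_p\|_F^2 .\tag{1.3}$$
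Here $\Lambda(X)$ is the symmetric part of $X^\top\nabla f(X)$, and $h$ is the merit function of Gao, Liu and Yuan [4]. Throughout, $\mathcal M$ is a closed convex set containing $\mathcal S_{n,p}$. Three choices are suggested in [9]:

- the ball $\mathcal B_K=\{X:\|X\|_F\le K\}$ with $K\ge\sqrt p$;
- the set $\operatorname{conv}\mathcal S_{n,p}=\{X:\|X\|_2\le1\}$;
- the convex hull $\operatorname{conv}\mathcal{OB}_{n,p}$ of the oblique manifold, in which every column has norm at most one.

We ask how large $\beta$ has to be for (1.3) to represent (1.1) faithfully.

### 1.1 Existing results

The closest result is [9, Theorem 2]. For $\mathcal M=\mathcal B_K$ with $K>\sqrt p$, it states that second-order stationary points of PenC are second-order stationary for (1.1) if
$$\beta\ge\max\Big\{2(M_0+M_1),\ 2pL_1,\ 6M_1+3\sqrt2L_1,\ 2L_2+1,\ \tfrac{6L_2+12KM_2+1}{5}\Big\}.\tag{1.4}$$
Write $\tilde h$ for the first two terms of $h$. The constants $M_0,M_1,M_2\ge1$ bound $\nabla f$, $\Lambda$ and $\nabla\tilde h$, while $L_1\ge1$ and $L_2$ are Lipschitz constants of $\Lambda$ and $\nabla\tilde h$. Thus (1.4) is at least $2p$ for every objective, and in general it is linear in the third derivative of $f$. The factor $p$ also occurs in the results of [9] on first-order stationary points and global minimizers.

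The function $h$ is a variant of Fletcher's penalty [3]. For that penalty, Estrin et al. [2] give the exact parameter at which the Hessian becomes positive semidefinite at a given second-order KKT point. Goyens, Eftekhari and Boumal [5] treat approximate stationary points. The uniform feasibility guarantees in both works require the constraint Jacobian to stay away from rank deficiency. This fails on every convex set containing $\mathcal S_{n,p}$.

Other work changes the penalty function. The model ExPen of Xiao and Liu [8] composes $f$ with the map $X\mapsto X(3I_p-X^\top X)/2$. It has no infeasible second-order stationary point with $\|X\|_2\le13/12$ if $\beta$ is at least twelve times a gradient bound and six times the gradient Lipschitz constant of the composition. This extends to the whole space under global Lipschitz assumptions. The extensions [6, 10] to generalized orthogonality constraints give sufficient thresholds near the feasible set. Liu et al. [7] minimize $f(X)-\lambda\|X\|_F^2$ over $\operatorname{conv}\mathcal S_{n,p}$ and obtain exactness from concavity. To our knowledge, neither a dimension-free threshold nor a matching lower bound is known for PenC.

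### 1.2 Contributions

For $M,L,\rho\ge0$ define
$$\beta_1=\frac{3M+L}2,\qquad \beta_2=\frac{5L+\sqrt{9L^2+12\rho M}}4,\qquad\beta_*=\max\{\beta_1,\beta_2\}.\tag{1.5}$$
We call PenC *fully exact* if it has the same second-order stationary points, the same local minimizers and the same global minimizers as (1.1).

Our main result, Theorem 5, shows that PenC is fully exact for $\beta>\beta_*$ on a class of sets that includes $\mathcal B_K$ for $K\ge\sqrt p+1/4$, $\operatorname{conv}\mathcal S_{n,p}$ and $\mathbb R^{n\times p}$. The remaining sets suggested in [9] are covered by $4\beta_*$ under a two-sided Hessian bound. Unlike (1.4), the threshold involves $n$, $p$ and $K$ only through the derivative bounds, and it grows like $\sqrt\rho$. For a linear objective with unit gradient, (1.4) is at least $2p$, whereas $\beta_*=3/2$.

The feasibility criterion behind this result, Theorem 2, needs the three bounds only at the stationary point in question. Theorem 7 shows that it cannot be improved for any triple $(M,L,\rho)$. The extremal examples are square. In each fixed dimension the criterion is optimal within a factor of three, provided $K^2\ge p+3$.

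Finally, the term $\beta_1$ can sometimes be removed. Global minimizers are preserved for $\beta>\max\{2L,M\}$ on every $\mathcal M$, and for $\beta>2L$ if $\|X\|_2\le2$ on $\mathcal M$ (Theorem 4). For Example 1 with $n>p$, full exactness holds on the whole space with a threshold that involves only $\lambda_{\max}(A)$ and $\|B\|_2$ (Theorem 6).

Three devices are taken from [9]: testing stationarity along $X(X^\top X-I_p)$, using rank-one directions attached to small singular values, and comparing a point with its polar factor. The new steps are a joint use of the second-order conditions for all singular values, and a rounding of the singular values to $\pm1$.

### 1.3 Organization

Section 2 gives the optimality conditions and the derivatives of $h$. Section 3 proves the exactness results, and Section 4 proves the lower bounds. Section 5 concludes.

### 1.4 Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, or the operator norm induced by $\|\cdot\|_F$. The positive part of a number or of a symmetric matrix $C$ is $C^+$.

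## 2 Preliminaries

### 2.1 Optimality conditions

We use the stationarity notions of [9].

**Definition 1** *A point $X\in\mathcal M$ is a first-order stationary point of PenC if $\langle\nabla h(X),Y-X\rangle\ge0$ for all $Y\in\mathcal M$. It is a second-order stationary point if*
$$h(Y)\ge h(X)-o(\|Y-X\|_F^2)\quad\text{as }\mathcal M\ni Y\to X.\tag{2.1}$$

Local minimizers satisfy (2.1), and (2.1) implies first-order stationarity.

**Definition 2** *A point $X\in\mathcal S_{n,p}$ is a first-order stationary point of (1.1) if $\nabla f(X)=X\Lambda(X)$. It is a second-order stationary point if, in addition,*
$$\langle D,\nabla^2f(X)[D]-D\Lambda(X)\rangle\ge0\quad\text{whenever }X^\top D+D^\top X=0.\tag{2.2}$$

By Taylor's formula on the manifold, second-order stationarity for (1.1) is equivalent to (2.1) with $f$ and $\mathcal S_{n,p}$ in place of $h$ and $\mathcal M$. Since $h=f$ on $\mathcal S_{n,p}$, a *feasible* stationary point or minimizer of PenC has the same property for (1.1).

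### 2.2 Derivatives of the penalty function

Put $W(X)=X(X^\top X-I_p)$, so that
$$h(X)=f(X)-\tfrac12\langle\nabla f(X),W(X)\rangle+\tfrac\beta4\|X^\top X-I_p\|_F^2.$$
Fix $X$ and write $W=W(X)$ and $G=\nabla f(X)$. Then $W(X+D)=W+\mathcal J[D]+\mathcal R[D]+DD^\top D$, where
$$\mathcal J[D]=D(X^\top X-I_p)+X(X^\top D+D^\top X),\qquad \mathcal R[D]=DX^\top D+DD^\top X+XD^\top D.$$
The operator $\mathcal J$ is self-adjoint, being the Hessian of $\frac14\|X^\top X-I_p\|_F^2$. Hence
$$\nabla h(X)=G-\tfrac12\mathcal J[G]-\tfrac12\nabla^2f(X)[W]+\beta W.\tag{2.3}$$
We also define the quadratic form
$$q(D)=\langle\nabla^2f(X)[D],D-\mathcal J[D]\rangle-\langle G,\mathcal R[D]\rangle+\beta\langle D,\mathcal J[D]\rangle.\tag{2.4}$$

**Definition 3** *A nonnegative triple $(M,L,\rho)$ bounds $f$ at $X\in\mathcal M$ if*
$$\|\nabla f(X)\|_F\le M,\qquad\lambda_{\max}(\nabla^2f(X))\le L,\qquad\limsup_{\mathcal M\ni Y\to X}\frac{\|\nabla^2f(Y)-\nabla^2f(X)\|}{\|Y-X\|_F}\le\rho.$$
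*It bounds $f$ on $\mathcal M$ if it does so at every point of $\mathcal M$.*

Such a triple exists on every compact $\mathcal M$.

**Proposition 1** *Suppose $(M,L,\rho)$ bounds $f$ at $X$. As $D\to0$ with $X+D\in\mathcal M$,*
$$h(X+D)\le h(X)+\langle\nabla h(X),D\rangle+\tfrac12q(D)+\tfrac\rho4\|W\|_F\|D\|_F^2+o(\|D\|_F^2).\tag{2.5}$$
*If $f$ is of class $C^3$, then $\langle D,\nabla^2h(X)[D]\rangle=q(D)-\frac12\nabla^3f(X)[D,D,W]$.*

*Proof* Write $\nabla f(X+D)=G+\nabla^2f(X)[D]+Z$. Integration along the segment from $X$ to $X+D$ gives $\|Z\|_F\le(\rho/2+o(1))\|D\|_F^2$. Expanding the three terms of $h$, we find
$$h(X+D)=h(X)+\langle\nabla h(X),D\rangle+\tfrac12q(D)-\tfrac12\langle Z,W\rangle+o(\|D\|_F^2).$$
Both statements follow. ∎

In particular, suppose that $X$ is second-order stationary and that $X+tD\in\mathcal M$ for all small $|t|$. Then
$$\langle\nabla h(X),D\rangle=0,\qquad -q(D)\le\tfrac\rho2\|W\|_F\|D\|_F^2.\tag{2.6}$$

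### 2.3 Motivation

Let $n=p=1$ and $f\in C^3$. Then $h'(x)=(x^2-1)\big(\beta x-\frac32f'(x)-\frac12xf''(x)\big)$. At an infeasible stationary point,
$$h''(x)=(x^2-1)\big(\beta-2f''(x)-\tfrac12xf'''(x)\big).\tag{2.7}$$
If $f'(x)=M$ and $f''(x)=L$, the point is $x=3M/(2\beta-L)$. It lies below $1$ when $\beta>\beta_1$. In that case $h''(x)<0$ for all $|f'''(x)|\le\rho$ precisely when
$$\beta-2L>\frac\rho2\cdot\frac{3M}{2\beta-L},\tag{2.8}$$
that is, when $\beta>\beta_2$. For matrices, the Hessian of $f$ couples the singular values. We show that this coupling never raises the threshold.

## 3 Model Analysis

Let $X=\sum_{i=1}^p\sigma_iE_i$, with $E_i=u_iv_i^\top$, be a singular value decomposition, and put $g_i=\langle G,E_i\rangle$. When $(M,L,\rho)$ bounds $f$ at $X$ and $2\beta>L$, we use the following quantities.

- $a=2\beta-L$, $\ b=\beta-2L$, $\ \theta=b/a$ and $s=3M/a$.
- $c_i=1-\sigma_i^2$, $\ w_i=c_i\sigma_i$ and $\mathcal I=\{i:w_i\ne0\}$. Thus $W=-\sum_iw_iE_i$.
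- $\gamma_i=3g_i/a$ and $\delta_i=\sigma_i(\gamma_i-\sigma_i)$. Thus $\|\gamma\|\le s$ and $\delta_i\le\gamma_i^2/4$.
- $H_{ij}=\langle E_i,\nabla^2f(X)[E_j]\rangle$ and $Q=(LI_p-H)/a\succeq0$.

The inequality $\beta>\beta_1$ means $s<1$. By (2.8), $\beta>\beta_2$ means $b>\rho s/2$, and then $0<\theta\le1/2$.

For $D=\sum_id_iE_i$ we have $\mathcal J[D]=\sum_i(3\sigma_i^2-1)d_iE_i$ and $\mathcal R[D]=3\sum_i\sigma_id_i^2E_i$. Substituting into (2.3) and (2.4) gives
$$\langle\nabla h(X),E_i\rangle=\tfrac32c_ig_i+\tfrac12(Hw)_i-\beta w_i=\tfrac a2\big(c_i(\gamma_i-\sigma_i)-(Qw)_i\big),\tag{3.1}$$
$$-q(D)=a\sum_i\big[(\theta c_i+\delta_i)d_i^2+(2-3\sigma_i^2)d_i(Qd)_i\big].\tag{3.2}$$

We consider two conditions on the constraint set.

**(C1)** Either $O\mathcal M=\mathcal M$ for every orthogonal $O\in\mathbb R^{n\times n}$, or $\|X\|_2\le2$ on $\mathcal M$.

**(C2)** Either $\mathcal M=\operatorname{conv}\mathcal S_{n,p}$, or $\mathcal M$ contains the open set $\Omega=\{X:\|(X^\top X-I_p)^+\|_F<1/2\}$.

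The three sets suggested in [9] satisfy (C1). On $\Omega$ we have $\|X\|_F^2\le p+\sqrt p/2$. Hence both conditions hold for $\mathcal B_K$ with $K\ge\sqrt p+1/4$, for $\mathbb R^{n\times p}$ and for $\operatorname{conv}\mathcal S_{n,p}$.

### 3.1 First-order stationary points

**Lemma 1** *Suppose (C1) holds, $X$ is a first-order stationary point of PenC, $(M,L,\rho)$ bounds $f$ at $X$, and $2\beta>L$. Then*
$$\sum_ic_i^2\delta_i\ge w^\top Qw\ge0.\tag{3.3}$$
*Consequently,*
$$\|w\|^2\le\sum_ic_i^2\gamma_i^2,\qquad\|w\|^4\le s^2\sum_ic_i^2w_i^2.\tag{3.4}$$
*If $w\ne0$, the set $\mathcal I_+=\{j\in\mathcal I:\delta_j\ge0\}$ is nonempty, and $0<\sigma_j\le\gamma_j\le s$ for $j\in\mathcal I_+$.*

*Proof* We first show that $-W$ is a feasible direction at $X$. If $\|X\|_2\le2$, then $X-W/2$ has singular values $|\sigma_i(3-\sigma_i^2)|/2\le1$, so it belongs to $\mathcal M$.

Suppose instead that $\mathcal M$ is orthogonally invariant. Then $(I_n-2u_iu_i^\top)X=X-2\sigma_iE_i\in\mathcal M$, so $-E_i$ is a feasible direction whenever $\sigma_i>0$. Also $P=\sum_{\sigma_i>0}E_i$ lies in $\operatorname{conv}\mathcal S_{n,p}\subset\mathcal M$. The claim follows from the convexity of $\mathcal M$ and the identity
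$$-W=2(P-X)+\sum_{\sigma_i>0}(\sigma_i-1)^2(\sigma_i+2)(-E_i).$$

By (3.1), stationarity now gives
$$0\le-\langle\nabla h(X),W\rangle=\frac a2\Big(\sum_ic_i^2\delta_i-w^\top Qw\Big).\tag{3.5}$$
This is (3.3). It implies $\|w\|^2\le\sum_ic_iw_i\gamma_i$, and two applications of the Cauchy–Schwarz inequality yield (3.4). The last statement follows from (3.3), because $c_i^2\delta_i=0$ for $i\notin\mathcal I$. ∎

**Theorem 1** *Under the assumptions of Lemma 1, let $\beta>\beta_1$. Then*
$$\|(X^\top X-I_p)^+\|_F\le s/2<1/2,\qquad\|W\|_F\le s.$$
*Moreover, either $X$ is a first-order stationary point of (1.1), or $\sigma_{\min}(X)\le s=3M/(2\beta-L)$.*

*Proof* For $\sigma_j\le1$ we have $c_j^2\delta_j\le\gamma_j^2/4$. Therefore (3.3) gives
$$\sum_{\sigma_i>1}\Big(c_i^2\sigma_i(\sigma_i-\gamma_i)+\frac{\gamma_i^2}4\Big)\le\frac{s^2}4<\frac14.$$
Each summand is positive, since $\gamma_i<1$. If $|c_i|\ge1/2$, the summand is at least $(\sigma_i^2-\sigma_i\gamma_i+\gamma_i^2)/4\ge3\sigma_i^2/16\ge9/32$, which is impossible. So $|c_i|<1/2$. Minimizing over $\gamma_i$ shows that the summand is at least $c_i^2(1+|c_i|)(1-c_i^2)\ge c_i^2$. This proves the first bound.

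In particular $|c_i|\le1$ for every $i$, and (3.4) gives $\|w\|\le s$. If $X$ is infeasible, then either $w=0$ and some $\sigma_i$ vanishes, or $\mathcal I_+$ is nonempty. In both cases $\sigma_{\min}(X)\le s$. ∎

Thus infeasible stationary points satisfy $\sigma_{\min}(X)=O(1/\beta)$, in place of the bound $O(1/\sqrt\beta)$ in [9, Theorem 1].

### 3.2 Second-order stationary points

**Lemma 2** *Suppose $X$ is an infeasible second-order stationary point of PenC, $(M,L,\rho)$ bounds $f$ at $X$, and $\beta>2L$. Then $w\ne0$.*

*Proof* Otherwise all singular values are $0$ or $1$, and $\sigma_i=0$ for some $i$. Then $X+tE_i\in\operatorname{conv}\mathcal S_{n,p}$ for $|t|\le1$. By (3.2), $-q(E_i)=a(\theta+2Q_{ii})>0$. Since $W=0$, this contradicts (2.6). ∎

**Theorem 2** *Suppose (C1) and (C2) hold. Let $X$ be a second-order stationary point of PenC, and let $(M,L,\rho)$ bound $f$ at $X$. If $\beta>\beta_*$, then $X^\top X=I_p$.*

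*Proof* Assume that $X$ is infeasible. Then $w\ne0$ by Lemma 2, and $0<s<1$. Put $r=\|w\|/s$. All sums below run over $\mathcal I$ unless stated otherwise. By Theorem 1, $|c_i|<1$ on $\mathcal I$. Hence (3.4) gives
$$\sum_iw_i^2(c_i^2-r^2)\ge0,\qquad0<r<1.\tag{3.6}$$

By Theorem 1 and (C2), either $X$ is interior to $\mathcal M$, or $\mathcal M=\operatorname{conv}\mathcal S_{n,p}$ and $\sigma_i<1$ on $\mathcal I$. In both cases (2.6) applies to every $D=\sum_{i\in\mathcal I}d_iE_i$. Its first part and (3.1) give
$$w_i(Qw)_i=c_i^2\delta_i\qquad(i\in\mathcal I).\tag{3.7}$$
Since $\beta>\beta_2$, we have $\rho\|w\|/2<a\theta r$. We apply the second part of (2.6) to $d=e_i$ and to $d=w$. With (3.2) and (3.7), this yields
$$\delta_i+(2-3\sigma_i^2)Q_{ii}<\theta(r-c_i)\qquad(i\in\mathcal I),\tag{3.8}$$
$$2\sum_ic_i^3\delta_i+\theta\sum_ic_iw_i^2<\theta r\|w\|^2.\tag{3.9}$$

Let $\bar c=\max_{j\in\mathcal I_+}c_j$, and note that $c_j>0$ on $\mathcal I_+$. If $\sigma_i>1$, then (3.3) gives
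$$c_i^2(1-\gamma_i)\le-c_i^2\delta_i\le\sum_{j\in\mathcal I_+}c_j^2\delta_j\le\frac{\bar c^2(1-\gamma_i^2)}4\le\frac{\bar c^2(1-\gamma_i)}2.$$
Therefore
$$|c_i|\le\bar c\quad\text{whenever }c_i<0.\tag{3.10}$$
We now derive a contradiction in two cases.

*Case 1: $c_j\ge1/3$ for every $j\in\mathcal I_+$.*

Let $S=\{i\in\mathcal I:c_i\ge1/3\}$, which contains $\mathcal I_+$. On $S$ we have $2-3\sigma_i^2\ge0$, so (3.8) gives $\delta_i<\theta(r-c_i)$. In particular $r>\bar c\ge1/3$. For $i\in\mathcal I\setminus S$ we have $\delta_i<0$, and $|c_i|<r$ by (3.10). Removing these indices from (3.3) and (3.6), we obtain
$$\sum_{i\in S}c_i^2\delta_i\ge0,\qquad\sum_{i\in S}w_i^2(c_i^2-r^2)\ge0.$$
Since $w_i^2=c_i^2(1-c_i)$, the following identity holds:
$$2r(1-r)\,c_i^2(c_i-r)=w_i^2(c_i^2-r^2)+c_i^2(c_i-r)^2(c_i+2r-1).\tag{3.11}$$
Its last term is nonnegative on $S$. Hence $\sum_{i\in S}c_i^2(c_i-r)\ge0$, and we reach the contradiction
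$$0\le\sum_{i\in S}c_i^2\delta_i<-\theta\sum_{i\in S}c_i^2(c_i-r)\le0.\tag{3.12}$$

*Case 2: some index of $\mathcal I_+$, which we label $1$, satisfies $c_1<1/3$.*

Then $\gamma_1^2\ge\sigma_1^2>2/3$, so $\gamma_i^2<1/3$ for $i\ne1$. By (3.4),
$$r^2s^2\le\tfrac19\gamma_1^2+(s^2-\gamma_1^2)\le\tfrac{11}{27}s^2,$$
and thus $r<2/3$. Any other index $i\in\mathcal I_+$ would have $\sigma_i^2<1/3$ and $c_i>r$, in conflict with (3.8). So $\mathcal I_+=\{1\}$ and $\bar c=c_1$.

Put $\kappa_i=c_i^2|\delta_i|$ and $\kappa=w^\top Qw$. By (3.7),
$$\kappa=\kappa_1-\sum_{i\ne1}\kappa_i\ge0.\tag{3.13}$$
Split $\mathcal I\setminus\{1\}$ into the sets $\mathcal I_1$, $\mathcal I_2$, $\mathcal I_3$ on which $c_i>c_1$, $0<c_i\le c_1$ and $c_i<0$, respectively.

We first estimate the contribution of $\mathcal I_1$. From (3.13) we get $\delta_1+\sum_{\mathcal I_1}\delta_i\ge0$. By the definition of $\delta_i$ and the Cauchy–Schwarz inequality, $\sigma_1^2+\sum_{\mathcal I_1}\sigma_i^2\le s^2<1$. Hence $\sum_{\mathcal I_1}\sigma_i^2<c_1<1/3$.

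For $i\in\mathcal I_1$ we therefore have $c_i>r$ and $2-3\sigma_i^2\ge\frac32c_i$. So (3.8) gives $\frac32c_iQ_{ii}\le|\delta_i|$. Using (3.7) and $(Qw)_i^2\le Q_{ii}\kappa$, we obtain
$$c_i\kappa_i^2=c_iw_i^2(Qw)_i^2\le\tfrac23w_i^2|\delta_i|\kappa=\tfrac23\sigma_i^2\kappa_i\kappa.$$
Dividing by $\kappa_i>0$ and summing,
$$\sum_{i\in\mathcal I_1}c_i\kappa_i\le\tfrac23c_1\kappa.\tag{3.14}$$

Next put $t_i=\gamma_i/\sigma_i$, so that $c_i^2\delta_i=w_i^2(t_i-1)$. By (3.3) and Hölder's inequality,
$$\|w\|^2\le\sum_iw_i^2t_i^+=\sum_i\Big(|c_i|w_i^2\sqrt{t_i^+}\Big)^{2/3}(\gamma_i^2)^{1/3}\le s^{2/3}\Big(\sum_i|c_i|w_i^2\sqrt{t_i^+}\Big)^{2/3}.$$
That is, $r\|w\|^2\le\sum_i|c_i|w_i^2\sqrt{t_i^+}$. Hence (3.9) implies $\sum_i\tau_i<0$, where
$$\tau_i=w_i^2\Big(2c_i(t_i-1)+\theta c_i-\theta|c_i|\sqrt{t_i^+}\Big).$$
Let $\mu=2-\theta/2\ge7/4$, and recall that $\sqrt{t^+}\le(1+t)/2$ for $t\ge-1$.

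- For $i=1$ we have $t_1\ge1$, so $\tau_1\ge\mu c_1\kappa_1$.
- On $\mathcal I_1$ we have $t_i<1$, so $\tau_i\ge-2c_i\kappa_i$.
- On $\mathcal I_2$ we have $\gamma_i^2<1/3<\sigma_i^2$. Thus $|t_i|<1$ and $\tau_i\ge-\mu c_i\kappa_i\ge-\mu c_1\kappa_i$.
- On $\mathcal I_3$ we have $t_i<3/5$, so $w_i^2\le\frac52\kappa_i$. By (3.10), $\tau_i\ge|c_i|(2\kappa_i-w_i^2)\ge-\mu c_1\kappa_i$.

Adding these bounds and using (3.13) and (3.14), we get
$$\sum_i\tau_i\ge\mu c_1\kappa-\tfrac43c_1\kappa\ge0.$$
This contradiction completes the proof. ∎

Condition (C2) may fail for $\operatorname{conv}\mathcal{OB}_{n,p}$ and for balls whose radius is very close to $\sqrt p$. On these sets, active constraints cost at most a constant factor.

**Theorem 3** *Let $\mathcal M$ be $\operatorname{conv}\mathcal{OB}_{n,p}$, or $\mathcal B_K$ with $K\ge\sqrt p$. Let $X$ be a second-order stationary point of PenC. Suppose $(M,L,\rho)$ bounds $f$ at $X$ and $\|\nabla^2f(X)\|\le L$. If $\beta>4\beta_*$, then $X^\top X=I_p$.*

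*Proof* We have $\beta>6M+2L$, $\beta>8L$ and $\beta^2>12\rho M$. Hence $s<1/4$, and $\|X\|_2^2\le9/8$ by Theorem 1. Assume that $X$ is infeasible. Lemmas 1 and 2 provide a singular triple $(\sigma,u,v)$ of $X$ with $\sigma<1/4$. Put $E=uv^\top$ and $C=X^\top X-I_p$.

Both sets are described by constraints $\|X_{(\ell)}\|_F\le K_\ell$ on disjoint blocks of columns, where block $\ell$ has $p_\ell\le K_\ell^2$ columns. Stationarity gives $\nabla h(X)=-XN$. Here $N$ is block diagonal with blocks $\nu_\ell I_{p_\ell}$, where $\nu_\ell\ge0$, and $\nu_\ell=0$ on inactive blocks. Since $\langle N,C\rangle=\sum_\ell\nu_\ell(K_\ell^2-p_\ell)\ge0$, formula (3.5) yields
$$(1-\sigma^2)^2v^\top Nv\le\langle N,C^2+C\rangle=-\langle\nabla h(X),W\rangle\le\frac{as^2}8\le\frac\beta{64}.$$
Thus $v^\top Nv\le\beta/50$.

Define $F$ as follows. On an active block, $F_{(\ell)}$ is the orthogonal projection of $E_{(\ell)}$ onto the line through $X_{(\ell)}$. On the other blocks, $F_{(\ell)}=0$. Set $D=E-F$. Since $\langle E_{(\ell)},X_{(\ell)}\rangle=\sigma\|v_{(\ell)}\|^2$ and $K_\ell\ge1$, we have
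$$\|F\|_F\le\sigma,\qquad\langle E,F\rangle=\|F\|_F^2,\qquad\|D_{(\ell)}\|_F\le\|v_{(\ell)}\|,\qquad\|D\|_F\le1.$$
Rescale the active blocks of $X+tD$ to norm $K_\ell$. For small $|t|$ this gives a curve in $\mathcal M$ with active blocks
$$X_{(\ell)}+tD_{(\ell)}-\frac{t^2\|D_{(\ell)}\|_F^2}{2K_\ell^2}X_{(\ell)}+O(t^3).$$
Along this curve, (2.1) and (2.5) give
$$0\le q(D)+\frac\rho2\|W\|_F+\sum_\ell\nu_\ell\|D_{(\ell)}\|_F^2\le q(D)+\frac\beta{15}+\frac\beta{50}.\tag{3.15}$$
The last step uses $\|W\|_F\le3M/a$ and $a\ge15\beta/8$.

It remains to estimate $q(D)$. The spectrum of $\mathcal J$ lies in $[-1,3\|X\|_2^2-1]\subset[-1,19/8]$, and $\mathcal J[E]=(3\sigma^2-1)E$. Hence
$$\langle D,\mathcal J[D]\rangle=-(1-3\sigma^2)(1-2\|F\|_F^2)+\langle F,\mathcal J[F]\rangle\le-\frac{13}{16}\cdot\frac78+\frac{19}{128}=-\frac9{16}.$$
The first term of (2.4) is at most $2L$. Moreover,
$$\|\mathcal R[D]\|_F\le2\|X^\top D\|_F+\|XD^\top\|_F\le3\sigma(1+\|X\|_2)\le\tfrac85.$$
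Since $2L+\frac85M=\frac4{15}(6M+2L)+\frac{22}{15}L\le\frac9{20}\beta$, we conclude that $q(D)\le-\frac9{80}\beta$. This contradicts (3.15). ∎

### 3.3 Minimizers and full exactness

**Lemma 3** *Let $\varepsilon\in\{-1,1\}^p$ and $P=\sum_i\varepsilon_iE_i\in\mathcal S_{n,p}$. If*
$$f(P)\le f(X)+\langle\nabla f(X),P-X\rangle+\tfrac L2\|P-X\|_F^2,\tag{3.16}$$
*then $h(X)-f(P)\ge\sum_iT_i(\varepsilon_i)$, where*
$$T_i(\epsilon)=(\sigma_i-\epsilon)^2\Big(\frac\beta4(\sigma_i+\epsilon)^2-\frac{g_i}2(\sigma_i+2\epsilon)-\frac L2\Big).$$

*Proof* Insert the lower bound for $f(X)$ from (3.16) into $h(X)$. Then use
$$(\sigma-\epsilon)-\tfrac12\sigma(\sigma^2-1)=-\tfrac12(\sigma-\epsilon)^2(\sigma+2\epsilon)\qquad(\epsilon=\pm1).\qquad∎$$

The next theorem needs only $f\in C^1$, and neither (C1) nor (C2). It is an analogue for PenC of the concavity result [7, Theorem 1], and it also applies outside $\operatorname{conv}\mathcal S_{n,p}$.

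**Theorem 4** *Suppose (3.16) holds with $L\ge0$ for all $X\in\mathcal M$ and $P\in\mathcal S_{n,p}$, and let $\beta>2L$. Suppose also that, at every $X\in\mathcal M$,*
$$2g_i\le\beta\sigma_i\quad\text{whenever }\sigma_i>2.\tag{3.17}$$
*Then PenC and (1.1) have the same global minimizers. Condition (3.17) holds if $\|X\|_2\le2$ on $\mathcal M$, or if $\|\nabla f\|_2\le\beta$ on $\mathcal M$.*

*Proof* Let $X\in\mathcal M$ be infeasible. If $\sigma_i\le2$, the weights
$$\pi_+=\tfrac14(\sigma_i+1)^2(2-\sigma_i),\qquad\pi_-=\tfrac14(\sigma_i-1)^2(2+\sigma_i)$$
are nonnegative and sum to one. The gradient terms cancel in the corresponding average:
$$\pi_+T_i(1)+\pi_-T_i(-1)=\tfrac14(\beta-2L)(\sigma_i^2-1)^2.$$
If $\sigma_i>2$, then
$$T_i(-1)=\tfrac14(\sigma_i+1)^2\big(\beta-2L+(\sigma_i-2)(\beta\sigma_i-2g_i)\big)>0.$$
We can therefore choose the signs so that $T_i(\varepsilon_i)\ge0$ for all $i$, with strict inequality when $\sigma_i\ne1$. Lemma 3 gives $h(X)>f(P)=h(P)$ with $P\in\mathcal S_{n,p}$, and the conclusion follows. ∎

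**Lemma 4** *Let $X\in\mathcal S_{n,p}$ satisfy $\lambda_{\max}(\nabla^2f(X))\le L$ and $2\beta>3\lambda_{\max}(\Lambda(X))+L$. If $X$ is a local minimizer or a second-order stationary point of (1.1), then it has the same property for PenC.*

*Proof* Choose $L'>L$ with $2\beta>3\lambda_{\max}(\Lambda(X))+L'$. Let $Y$ be close to $X$, and let $P$ be its polar factor. By continuity of the Hessian, (3.16) holds at $Y$ with $L'$ in place of $L$.

As $Y\to X$, the singular values of $Y$ tend to $1$, and the coefficients at $Y$ satisfy $g_i=v_i^\top P^\top\nabla f(Y)v_i\le\lambda_{\max}(\Lambda(X))+o(1)$. Lemma 3 with all signs positive therefore gives $h(Y)\ge f(P)$ near $X$. Since $P$ is the point of $\mathcal S_{n,p}$ nearest to $Y$, we also have $\|P-X\|_F\le2\|Y-X\|_F$. Both claims follow. ∎

We can now state the main result.

**Theorem 5** *Suppose $(M,L,\rho)$ bounds $f$ on $\mathcal M$. For all $n\ge p$, PenC is fully exact in each of the following cases.*

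*(a) Conditions (C1) and (C2) hold, and $\beta>\beta_*$.*

*(b) $\mathcal M$ is $\operatorname{conv}\mathcal{OB}_{n,p}$ or $\mathcal B_K$ with $K\ge\sqrt p$, $\|\nabla^2f\|\le L$ on $\mathcal M$, and $\beta>4\beta_*$.*

*Proof* By Theorems 2 and 3, the second-order stationary points and local minimizers of PenC are feasible. They thus have the same property for (1.1). Lemma 4 gives the converse, because $\lambda_{\max}(\Lambda(X))\le M$ on $\mathcal S_{n,p}$ and $\beta>\beta_1$. Finally, (3.16) holds on the convex set $\mathcal M$, and $\beta>\max\{2L,M\}$. So Theorem 4 applies. ∎

For $n>p$, the left singular vectors have room to rotate. This removes $\beta_1$ in two situations.

**Theorem 6** *Let $n>p$. PenC is fully exact in each of the following cases.*

*(a) $\mathcal M=\operatorname{conv}\mathcal S_{n,p}$, $(M,L,\rho)$ bounds $f$ on $\mathcal M$, and $\beta>\beta_2$. For quadratic $f$ this reads $\beta>2L$.*

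*(b) $\mathcal M=\mathbb R^{n\times p}$, $f$ is given by (1.2), $L=\lambda_{\max}(A)^+$, and $\beta>2L+\frac3{2\sqrt2}\|B\|_2$.*

*Proof* Assume that $X$ is an infeasible second-order stationary point. In case (b), use the triple $(\|\nabla f(X)\|_F,L,0)$. By Lemmas 1 and 2, there is an index $j\in\mathcal I_+$.

Take a unit vector $u$ orthogonal to $u_1,\dots,u_p$. For $i\in\mathcal I$, the direction $D=uv_i^\top$ is admissible in (2.6). It satisfies $\mathcal J[D]=-c_iD$ and $\mathcal R[D]=\sigma_iE_i$. If $\sigma_i^2\le2$, it follows that $q(D)\le(2-\sigma_i^2)L-\sigma_ig_i-\beta c_i$, and (2.6) gives
$$\frac a3\big(\theta(2+c_i)+\delta_i\big)\le\frac\rho2\|w\|.\tag{3.18}$$

In case (a), $0<c_i<1$ on $\mathcal I$, so (3.6) holds with $r=\|w\|/s$. By (3.18),
$$\delta_i<\theta(3r-2-c_i)\le\theta(r-c_i)\qquad(i\in\mathcal I).$$
The choice $i=j$ shows that $r>2/3$. Then (3.11) leads to the contradiction (3.12) with $S=\mathcal I$.

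In case (b), (3.18) forces $\sigma_j>\sqrt2$. From $\delta_j\ge0$ we get $a\sigma_j\le3g_j\le3L\sigma_j+3\|B\|_2$. Thus $2\sqrt2\,b\le3\|B\|_2$, a contradiction.

For the converse, let $X$ be second-order stationary for (1.1). Taking $D=uv^\top$ with $X^\top u=0$ in (2.2) gives $\Lambda(X)\preceq LI_p$. So Lemma 4 applies for $\beta>2L$. Theorem 4 applies as well. Indeed, (3.17) is vacuous in case (a), and in case (b) it follows from $g_i\le L\sigma_i+\|B\|_2$. ∎

## 4 Optimality of the Threshold

**Theorem 7** *Let $M,L,\rho\ge0$. In each of the following cases there are a polynomial $f$ of degree at most three and an infeasible point $X$ such that $(M,L,\rho)$ bounds $f$ at $X$, $\nabla h(X)=0$ and $\nabla^2h(X)\succeq0$.*

*(a) $0<\beta<\beta_*$ and $n=p$, where either $p=1$ or $2\beta_*-L\ge5M$. Here $X$ is a local minimizer of $h$, and $\|X\|_F<\sqrt p+1/4$.*

*(b) $0<\beta\le\beta_*/3$, and $n\ge p$ are arbitrary. Here $\|X\|_F^2\le p+3$.*

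*Proof* For $f(Y)=\frac L2\|Y\|_F^2$ we have
$$h(Y)=\frac{Lp}2+\frac{\beta-2L}4\|Y^\top Y-I_p\|_F^2.\tag{4.1}$$
If $\beta\le2L$, then $X=0$ is a local minimizer with the required properties. We may thus assume $b=\beta-2L>0$.

Let $E^{ij}$ denote the matrix units. For $\sigma>0$ with $\sigma\neq1$, put $X=\sigma E^{11}+\sum_{j=2}^pE^{jj}$, $c=1-\sigma^2$ and $g=a\sigma/3$. Writing $x=D_{11}$, define
$$f(X+D)=gx+\frac L2\|D\|_F^2+\frac{\alpha_0}6x^3+\frac\alpha2x\big(\|D\|_F^2-x^2\big).\tag{4.2}$$
We use $(\alpha_0,\alpha)=(0,0)$, $(\rho,\rho/2)$ or $(\rho/\sqrt2,\rho/\sqrt2)$. For each choice and $\|D\|_F=1$,
$$|\nabla^3f[D,D,D]|=|\alpha_0x^3+3\alpha x(1-x^2)|\le\rho.$$
By Banach's theorem [1], the norm of a symmetric trilinear form on a Euclidean space is attained with three equal unit arguments. So $\nabla^2f$ is $\rho$-Lipschitz, and $(M,L,\rho)$ bounds $f$ at $X$ whenever $g\le M$.

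Formula (2.3) gives $\nabla h(X)=0$. By Proposition 1,
$$\begin{aligned}\langle D,\nabla^2h(X)[D]\rangle={}&L\|D\|_F^2+(\beta-L)\langle D,\mathcal J[D]\rangle-g\,\mathcal R[D]_{11}\\&+\frac{\sigma c}2\big(\alpha_0x^2+\alpha(\|D\|_F^2-x^2)\big),\end{aligned}$$
where $\mathcal R[D]_{11}=\sum_{j\le p}X_{jj}D_{1j}D_{j1}+\sigma\sum_jD_{1j}^2+\sigma\sum_kD_{k1}^2$. These quadratic forms are simultaneously diagonal, as follows.

| Direction | Eigenvalue of $\mathcal J$ | Eigenvalue of $\nabla^2h(X)$ |
|---|---|---|
| $E^{11}$ | $3\sigma^2-1$ | $c(\alpha_0\sigma/2-b)$ |
| $E^{k1}$, $k>p$ | $\sigma^2-1$ | $\alpha\sigma c/2-b(1-\sigma^2/3)$ |
| $E^{1j}\pm E^{j1}$, $2\le j\le p$ | $\sigma^2\pm\sigma$ | $\alpha\sigma c/2+b\sigma(\sigma\pm2)/3+L(1\pm\sigma/2)$ |
| zero first row and column | $0$ or $2$ | $\alpha\sigma c/2+L$ or $\alpha\sigma c/2+a$ |

(a) Let $s_*=3M/(2\beta_*-L)\le1$. Suppose first that $\beta_*=\beta_2$, so that $b<\beta_*-2L=\rho s_*/2$. Choose $\sigma\in(2b/\rho,s_*)$ and $(\alpha_0,\alpha)=(\rho,\rho/2)$. Then $g<M$. The eigenvalues in the first and last rows are positive, and the second row is absent. If $p\ge2$, then $\sigma<3/5$, and the eigenvalues in the third row are at least $b(3-4\sigma-\sigma^2)/6>0$.

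Suppose next that $\beta_*>\beta_2$. Then $s_*=1$, so $p=1$ and $s>1$. Take $1<\sigma<\min\{s,5/4\}$ and $\alpha_0=\alpha=0$. Again $g<M$, and the only eigenvalue is $b(\sigma^2-1)>0$.

(b) If $\beta\le3M/4$, use the construction with $L$ replaced by $0$, $\sigma=2$ and $\alpha_0=\alpha=0$. Then $g=4\beta/3\le M$, and all eigenvalues are nonnegative.

Otherwise $\beta>\max\{2L,3M/4\}$. This gives $\beta_1<3\beta$, and hence $3\beta\le\beta_2$. Therefore
$$\tfrac32\rho M\ge(6\beta-L)(3\beta-2L)\ge18\beta b.$$
Take $\sigma=M/(2\beta)\in(0,2/3)$ and $\alpha_0=\alpha=\rho/\sqrt2$. Then $g\le M/3$, $\rho\sigma\ge6b$ and $c\ge5/9$. Thus $\alpha\sigma c/2>b$, and all eigenvalues are positive. ∎

**Remark 1** Theorem 7 concerns bounds at the stationary point, as in Theorem 2. There is also a version that is exactly optimal for bounds on all of $\mathcal B_K$, where $K\ge\sqrt p+1/4$. Let $L$ and $\rho$ be uniform bounds, and suppose $\|\nabla f(X)-LX\|_F\le\tilde M$ on $\mathcal B_K$. By (4.1), subtracting $\frac L2\|X\|_F^2$ from $f$ and $2L$ from $\beta$ changes $h$ only by a constant. So Theorem 5(a) gives full exactness for
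$$\beta>2L+\max\big\{\tfrac32\tilde M,\ \tfrac12\sqrt{3\rho\tilde M}\big\}.$$

This bound cannot be lowered for any $(\tilde M,L,\rho)$. By (4.1) and the same shift, it suffices to consider $L=0$. Take $\sigma$ and $\alpha_0$ from the proof of Theorem 7(a) with $p=1$ and $M=\tilde M$. Define $f$ by
$$f'(\sigma)=\frac{(2\beta+\eta)\sigma}3,\qquad f''(x)=-\eta+\max\big\{-\eta,\min\{\eta,\alpha_0(x-\sigma)\}\big\}.$$
For small $\eta>0$, the triple $(\tilde M,0,\rho)$ bounds $f$ on $\mathcal B_K$. Moreover $h'(\sigma)=0$, and $h''(\sigma)>0$ by (2.7).

Finally, some restriction on $\mathcal M$ beyond (C1) is necessary, however large the parameter is.

**Proposition 2** *Let $n\ge p\ge2$ and $\beta>0$. There are a compact convex set $\mathcal M\supset\mathcal S_{n,p}$ satisfying (C1) and a quadratic $f$, bounded by $(5,1,0)$ on $\mathcal M$, such that PenC has an infeasible strict local minimizer.*

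*Proof* Let $X$ be diagonal with entries $\sigma_1,\sigma_2,1,\dots,1$, where $\sigma_2=1/(2+\beta)$ and $\sigma_1\in(1,2)$. Set
$$\mathcal M=\operatorname{conv}(\mathcal S_{n,p}\cup\{X\}),\qquad f(Y)=gY_{22}-(Y_{11}-\sigma_1)(Y_{22}-\sigma_2),\qquad g=\frac{2\beta w_2+w_1}{3c_2}.$$
By (2.3), $\nabla h(X)=-zE^{11}$ with $z=w_2/2+\beta w_1$. For $\sigma_1$ close to $1$ we have $z>0$ and $|g|\le1$, and then $(5,1,0)$ bounds $f$ on $\mathcal M$.

Every $Y\in\mathcal M$ has the form $(1-t)X+tZ$ with $t\in[0,1]$ and $\|Z\|_2\le1$. Hence $h(Y)-h(X)\ge tz(\sigma_1-1)-O(t^2)$, uniformly in $Z$. Since $\|Y-X\|_F\ge t(\sigma_1-1)$, the claim follows. ∎

## 5 Conclusion

The number $\beta_*$ in (1.5) is the least dimension-free threshold that excludes infeasible second-order stationary points of PenC in terms of the first three derivatives of $f$ at such a point. With uniform bounds, it makes PenC and (1.1) equivalent for second-order stationary points, local minimizers and global minimizers. Two constants remain undetermined: the exact threshold in a fixed rectangular dimension, and the smallest factor that can replace $4$ in Theorem 3.
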